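# Undoing the Sketch: The Minimax Rate of Logistic Regression with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often arrive with missing entries. For least squares, a simple correction of the stochastic gradient removes the resulting bias. For logistic regression, it has been unclear whether such a correction exists and what rate is achievable without a model of the features. We answer both questions when each feature is observed independently with probability $p$. For features in $[-1,1]^d$ and weights of $\ell_1$-norm at most $B$, the minimax excess risk from $n$ examples in high dimension is $n^{-\alpha+o(1)}$, with an explicit exponent $\alpha(p,B)>0$. A single-pass gradient method attains it. The exponent equals $1/2$ exactly when $B$ is at most an explicit threshold $B_p$. In the Euclidean setting, unbiased gradients with dimension-free variance exist below the same threshold and do not exist above it. We also find the exponential rate of the error floor when the learner may choose $K$ attributes of each example.

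## 1 Introduction

Stochastic gradient methods assume that each example provides an unbiased gradient. Incomplete data break this assumption. The usual response is to fill in the missing entries and train as before, but the resulting method no longer minimizes the intended risk.

For the squared loss, the gradient is quadratic in the features, so reweighting its terms repairs it (Loh and Wainwright, 2012; Sportisse et al., 2020). The logistic gradient involves interactions of every order. Sportisse et al. (2020) leave debiasing for general losses open, and Bullins et al. (2016) ask about the limits of learning with the logistic loss from partially observed examples.

Our starting point comes from the theory of submodel training. Shulgin (2026, Chapters 2–3) shows that sketching a model before differentiating it changes the problem being solved. The Model-Agnostic Sparsified Training (MAST) formulation presented there (Demidovich et al., 2025) identifies the new objective as

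$$f_{\mathcal D}(w)=\mathbb E\, f\big(v+\mathbf S(w-v)\big),\tag{1}$$

where $\mathbf S$ is a random sketch and $v$ is a reference point. Missing features are a sketch that the learner does not choose. We therefore use (1) in the opposite direction and look for variables in which the sketch leaves the objective unchanged. The reference point then affects only the variance, and choosing it well gives the optimal threshold.

### 1.1 Contributions

- **A sharp threshold for debiasing.** We construct an unbiased logistic gradient with dimension-free variance for $B<B_p$ and prove that none exists for $B>B_p$ (Theorem 3.1).
- **The exact minimax exponent.** For bounded features and $\ell_1$-bounded weights, we prove matching upper and lower bounds for every $p$ and $B$ (Theorem 4.2).
- **The precision limit under an attribute budget.** With $K$ adaptively chosen attributes per example, the error floor is $\exp(-(2+o(1))K\operatorname{arsinh}(\pi/B))$ (Theorem 5.1).

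| Method | Logistic loss | No model of the features | Error tends to zero | Avoids a $p^{-d}$ cost |
|---|:-:|:-:|:-:|:-:|
| Complete cases | ✓ | ✓ | ✓ | ✗ |
| Zero imputation | ✓ | ✓ | ✗ | ✓ |
| Debiased least-squares SGD | ✗ | ✓ | ✓ | ✓ |
| **Algorithm 1** | ✓ | ✓ | ✓ | ✓ |

### 1.2 Related work

**Missing and noisy covariates.** Weighting complete cases (Robins et al., 1994) relies on an event of probability $p^d$. Likelihood methods (Jiang et al., 2020) and high-dimensional asymptotics (Verchand and Montanari, 2024) impose structure on the features. Under additive Gaussian noise, Stefanski (1989) showed that the complex poles of the logistic function rule out an unbiased score. The same poles determine our threshold. Cesa-Bianchi et al. (2010) debias analytic losses using several independently corrupted copies of each example, whereas we see only one.

**Limited attribute observation.** Hazan and Koren (2012) treat squared and support-vector regression with actively chosen attributes. Bullins et al. (2016) prove error floors for the absolute and hinge losses. Polynomial approximation of the logistic loss is well known (Huggins et al., 2017; Zhou et al., 2024), and the upper bound in Theorem 5.1 uses it. To our knowledge, neither the optimal exponents nor the threshold were known.

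**Population recovery.** The closest work in technique estimates the probability of a binary string from samples with erasures (Moitra and Saks, 2013). Polyanskiy et al. (2017) found the exact exponent for that problem using the three-lines theorem. We also draw on complex interpolation (Calderón, 1964) and moment-matching lower bounds (Cai and Low, 2011). The factorization of exponentials under independent feature noise was used by van der Maaten et al. (2013).

## 2 Problem and assumptions

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have an arbitrary distribution, and write $a=yx$. We consider

$$\min_{w\in\mathcal W}\ \big[f(w):=\mathbb E\,\phi(\langle w,a\rangle)\big],\qquad \phi(s):=\log(1+e^{-s}).$$

The risk is measured on complete examples, and the logistic model need not be correct.

**Assumption 2.1 (Geometry).** One of the following holds.

- *Box:* $\|x\|_\infty\le1$ and $\mathcal W=\{\|w\|_1\le B\}$.
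- *Euclidean:* $\|x\|_2\le1$ and $\mathcal W=\{\|w\|_2\le B\}$.

**Assumption 2.2 (Missing features).** The learner receives $n$ independent examples. It sees each label, and it sees each feature independently with a known probability $p\in(0,1)$. It knows which entries are missing.

Put $q=1-p$. Let $S_j=1/p$ if feature $j$ is observed and $S_j=0$ otherwise, so that $\mathbb E S_j=1$. The minimax excess risk is

$$\mathcal E(n,d):=\inf_{\hat w}\ \sup_{\text{law of }(x,y)}\Big(\mathbb E f(\hat w)-\min_{\mathcal W}f\Big),$$

where $\hat w$ ranges over randomized learners with values in $\mathcal W$. Unspecified constants may depend on $p$ and $B$, but not on $n$ or $d$.

### 2.1 Limitations of imputation

Let $\mathbf S=\operatorname{Diag}(S_1,\dots,S_d)$. Since $\langle w,\mathbf Sa\rangle=\langle\mathbf Sw,a\rangle$, training on the unbiased imputation $\mathbf Sa$ minimizes (1) with $v=0$.

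**Example 2.3.** Take $d=1$, $B\ge1$, and $a\in\{\pm1\}$ with $\mathbb P(a=1)=e/(1+e)$. Then $f$ is minimized at $1$, while $f_{\mathcal D}(w)=pf(w/p)+q\log2$ is minimized at $p$. More data do not reduce this error.

## 3 Sketching in the frequency domain

A classical integral (Gradshteyn and Ryzhik, formula 3.981.1) gives

$$\phi'(s)=-\frac12+\int_0^\infty\frac{\sin\omega s}{\sinh\pi\omega}\,d\omega.\tag{2}$$

At frequency $\omega$, introduce the phases $u_j=e^{i\omega w_ja_j}$. Their product is $e^{i\omega\langle w,a\rangle}$. A product is affine in each factor, so its MAST objective is the product itself:

$$\mathbb E\prod_j\big(v_j+S_j(u_j-v_j)\big)=\prod_ju_j\qquad\text{for every }v.\tag{3}$$

The random product uses only observed entries. Its variance grows exponentially in $\omega$, while the weight in (2) decays like $e^{-\pi\omega}$. For the best reference point, the two effects balance at

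$$B_p:=\min_{0<\theta\le\pi/2}\ \frac{2\pi\theta}{\log\big(1+\frac qp\sin^2\theta\big)}.$$

**Theorem 3.1 (Unbiased gradients).** Consider the Euclidean geometry.

1. If $B<B_p$, there is a randomized estimator $g$, computed from $w$ and one incomplete example, such that for all $d$, all $w\in\mathcal W$ and all $\|a\|_2\le1$,
$$\mathbb E[g\mid w,a]=\phi'(\langle w,a\rangle)\,a,\qquad \mathbb E[\|g\|_2^2\mid w,a]\le G^2,$$
where $G=G(p,B)<\infty$. Projected SGD then gives $\mathcal E(n,d)\le BG/\sqrt n$.
2. If $B>B_p$, no such estimator exists. A biased version still gives $\mathcal E(n,d)=O(n^{-B_p/(B_p+B)})$.

For example, $B_{0.9}\approx82$, $B_{0.7}\approx24$ and $B_{0.5}\approx11.7$. Even with half of the entries missing, exact debiasing covers logits of magnitude $11$.

## 4 The minimax rate

For $\kappa\in(0,1)$, define

$$A_B(\kappa):=\int_0^\kappa\operatorname{arsinh}\frac{\pi}{B\sqrt{1-x^2}}\,dx,\qquad
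I_p(\kappa):=\frac12\int_0^\kappa\Big(\operatorname{arsinh}\frac{(2-p)x}{p\sqrt{1-x^2}}-\operatorname{artanh}x\Big)dx,$$

and set

$$t:=\min\Big\{1,\ \inf_{0<\kappa<1}\frac{A_B(\kappa)}{I_p(\kappa)}\Big\},\qquad \alpha:=\frac t{1+t}.\tag{4}$$

The hardest distributions hide their information in interactions of order at least $\kappa m$ among $m$ features. These interactions move the gradient by about $e^{-mA_B(\kappa)}$, but leave a trace of only $e^{-mI_p(\kappa)}$ in incomplete data.

Above the threshold, some bias must be accepted. We embed each phase in a holomorphic family on the strip $\mathbb T=\{0\le\operatorname{Re}z\le1\}$. The family is small on one boundary line and can be estimated with small variance on the other.

**Lemma 4.1.** Let $S$ be distributed as $S_j$. For every $\vartheta\ge0$ there are bounded holomorphic functions $V(z)$ and $U(z;\theta)$, $|\theta|\le\vartheta$, on $\mathbb T$, and a function $Y$ of $S$, such that:

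1. $U(t;\theta)=e^{i\theta}$;
2. $|U(z;\theta)|\le e^{\pi\vartheta/B}$ when $\operatorname{Re}z=0$;
3. $|V+S(U-V)|\le Y$ and $S|U|\le Y/p$ when $\operatorname{Re}z=1$, and $\mathbb EY^2\le e^{2\pi\vartheta/B}$.

The functions are explicit up to one scalar equation (Appendix B.2).

**Algorithm 1: Phase-sketched gradient method**

*Parameters:* $M=n^{1/(2+2t)}$, $W=\int_{1/n}^{\log n}\frac{e^{\pi\omega}}{\sinh\pi\omega}d\omega$, $G=(\frac12+WM^{1-t})/p$, $\gamma=G^{-1}\sqrt{2\log(2d)/n}$, and $\Theta^0=0\in\mathbb R^d$.

For $k=0,\dots,n-1$:

1. Set $w^k_j=B\sinh\Theta^k_j\big/\sum_l\cosh\Theta_l^k$ and receive an incomplete example.
2. Draw $\omega\in[1/n,\log n]$ with density $e^{\pi\omega}/(W\sinh\pi\omega)$.
3. Draw $z\in\partial\mathbb T$ from harmonic measure at $t$, the exit law of Brownian motion started at $t$. If $t=1$, then $z=1$.
4. Let $U_j,V_j$ be the values at $z$ from Lemma 4.1, with $\vartheta=\omega|w_j^k|$ and $\theta=\omega w_j^ka_j$. Form
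$$g_j^k=S_ja_j\Big(-\tfrac12+\mathbf 1_{\{\operatorname{Re}z=1\}}\,We^{-\pi\omega}\operatorname{Im}\Big[M^{z-t}U_j\prod_{l\ne j}\big(V_l+S_l(U_l-V_l)\big)\Big]\Big).$$
5. Set $\Theta^{k+1}=\Theta^k-\gamma g^k$.

*Output:* $\bar w=\frac1n\sum_kw^k$.

With prefix and suffix products, a step takes $O(d)$ operations and at most $d$ scalar root computations.

**Theorem 4.2 (Minimax exponent).** Fix $p\in(0,1)$ and $B>0$.

1. In the box geometry, for all $n\ge3$ and $d\ge1$, Algorithm 1 satisfies
$$\mathbb Ef(\bar w)-\min_{\mathcal W}f\le C\,n^{-\alpha}\big(\log^2n+\log n\,\sqrt{\log 2d}\big).$$
2. In both geometries, for every $\varepsilon>0$, all sufficiently large $n$ and all $d\ge n$,
$$\mathcal E(n,d)\ge n^{-\alpha-\varepsilon}.$$

In the box geometry, the minimax rate is therefore $n^{-\alpha+o(1)}$ whenever $n\le d\le\exp(n^{o(1)})$. The lower bound places no restriction on computation.

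**Corollary 4.3 (Phase transition).** We have $\alpha=1/2$ if and only if $B\le B_p$. In all cases,

$$\min\Big\{1,\frac{2\operatorname{arsinh}(\pi/B)}{\log((2-p)/p)}\Big\}\le t\le\frac{\pi^2}{B\log(1/p)}.$$

**Comparison to complete cases.** Discarding incomplete examples multiplies the sample size by $p^{-d}$. For $B\ge1$, the optimal sample size for accuracy $\varepsilon$ is instead $\varepsilon^{-\Theta(1+B\log(1/p))}$, up to a power of $\log d$. In effect, the dimension in the exponent is replaced by $B\log(1/\varepsilon)$.

## 5 Extension to attribute budgets

In the model of Bullins et al. (2016), the learner sees the label and at most $K$ adaptively chosen attributes of each example. Let $\mathcal E_K(n,d)$ be the corresponding minimax excess risk, and call $\varepsilon_K:=\sup_d\inf_n\mathcal E_K(n,d)$ the precision limit.

**Theorem 5.1.** In both geometries,

$$\lim_{K\to\infty}\frac1K\log\varepsilon_K=-2\operatorname{arsinh}(\pi/B).$$

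On the exponential scale, the floor is the square of the best polynomial approximation error of $\phi'$. The square appears because the curvature of the loss absorbs the bias to first order.

## 6 Conclusions and future work

Applying the sketch to phases, around a suitable reference point, gives the optimal exponent for logistic regression with missing features. Some questions remain. In the Euclidean geometry we locate the transition exactly, but we do not determine the exponent above it. The constant in Theorem 4.2 is exponential in $B$, and we have not optimized the logarithmic factors. The lower bounds allow a misspecified model and concern predictors in $\mathcal W$, so other settings may admit faster rates. Finally, identity (3) relies on independent missingness.

## Appendix A: Basic facts

Put $\mu=\phi''(B)$. On $[-B,B]$ we have $\mu\le\phi''\le1/4$.

We use two standard regret bounds (Orabona, 2019), valid for arbitrary vectors $g^k$ and every $w\in\mathcal W$. The exponentiated-gradient update in Algorithm 1 satisfies

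$$\sum_k\langle g^k,w^k-w\rangle\le B\Big(\frac{\log2d}{\gamma}+\frac\gamma2\sum_k\|g^k\|_\infty^2\Big).$$

For projected gradient descent started at zero, the bound is $\frac{B^2}{2\gamma}+\frac\gamma2\sum_k\|g^k\|_2^2$.

**Lemma A.1.** Suppose that $\mathbb E[g\mid w,a]=(\phi'(\langle w,a\rangle)+e(w,a))\,a$ for a scalar $|e(w,a)|\le\Delta$. Suppose also that $\mathbb E[\|g\|^2\mid w,a]\le G^2$ in the norm of the relevant regret bound. With a tuned stepsize,

$$\mathbb Ef(\bar w)-\min_{\mathcal W}f\le\frac{\Delta^2}{2\mu}+BG\sqrt{\frac{c_d}n},$$

where $c_d=2\log2d$ in the box geometry and $c_d=1$ in the Euclidean geometry.

*Proof.* Let $s=\langle w^k,a\rangle$ and $\delta=\langle w^k-w,a\rangle$. Then

$$\phi(s)-\phi(s-\delta)\le\phi'(s)\delta-\tfrac\mu2\delta^2\le\big(\phi'(s)+e(w^k,a)\big)\delta+\tfrac{\Delta^2}{2\mu}.$$

Take expectations, sum over $k$, and apply the regret bound and Jensen's inequality. ∎

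For $r\ge0$, define

$$L_p(r)=\tfrac12\log(1+p\sinh^2r),\qquad
\Phi_B(r)=\max_{0\le\theta\le\pi/2}\Big[\log(\cos\theta+\sin\theta\sinh r)-\frac{\pi\theta}B\Big].$$

In particular, $L_1=\log\cosh$. Write $h^*(\kappa)=\sup_{r\ge0}(\kappa r-h(r))$ for the convex conjugate.

**Lemma A.2.** The functions $L_1,L_p,\Phi_B$ are convex and continuously differentiable. For $\kappa\in(0,1)$, the equations $L_1'(r_0)=L_p'(r_1)=\Phi_B'(r_2)=\kappa$ have the unique solutions

$$r_0=\operatorname{artanh}\kappa,\qquad r_1=r_0+I_p'(\kappa),\qquad r_2=r_0+A_B'(\kappa).$$

Moreover, $A_B=\Phi_B^*-L_1^*$ and $I_p=L_p^*-L_1^*$. For arbitrary $r,r'\ge0$,

$$\Phi_B\big((1-t)r+tr'\big)\le(1-t)L_1(r)+tL_p(r').\tag{5}$$

*Proof.* The function $L_p(r)=\frac12\log(1-\frac p2+\frac p2\cosh2r)$ is convex, being a multiple of the logarithm of a positive sum of exponentials. The equation $L_p'(r_1)=\tanh r_0$ rearranges to $p\sinh(2r_1-r_0)=(2-p)\sinh r_0$, which gives $r_1$.

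The expression defining $\Phi_B$ is concave in $\theta$, with derivative $\sinh r-\pi/B$ at $\theta=0$. Hence $\Phi_B(r)=0$ if $\sinh r\le\pi/B$. Otherwise the maximizer is interior, and its first-order condition gives

$$\Phi_B'(r)=\frac{\sin\theta\cosh r}{\cos\theta+\sin\theta\sinh r}=\frac{\sinh r-\pi/B}{\cosh r}.$$

This increases from $0$ to $1$. The equation $\Phi_B'(r_2)=\tanh r_0$ becomes $\sinh(r_2-r_0)=(\pi/B)\cosh r_0$, which gives $r_2$.

The three conjugates vanish at $0$ and have derivatives $r_0,r_1,r_2$. Integrating gives the two identities.

By (4), $\Phi_B^*\ge(1-t)L_1^*+tL_p^*$ on $[0,1)$. Put $\bar r=(1-t)r+tr'$ and $\kappa=\Phi_B'(\bar r)$. Then

$$\Phi_B(\bar r)=\kappa\bar r-\Phi_B^*(\kappa)\le(1-t)\big(\kappa r-L_1^*(\kappa)\big)+t\big(\kappa r'-L_p^*(\kappa)\big),$$

and the Fenchel–Young inequality gives (5). ∎

**Proof of Corollary 4.3.** By Lemma A.2, $t=1$ if and only if $\Phi_B^*\ge L_p^*$, which is equivalent to $\Phi_B\le L_p$. The Cauchy–Schwarz inequality and its equality case give

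$$\sup_{r\ge0}\frac{(\cos\theta+\sin\theta\sinh r)^2}{1+p\sinh^2r}=1+\frac qp\sin^2\theta.$$

Thus $\Phi_B\le L_p$ if and only if $B\le B_p$.

The lower bound on $t$ follows from $A_B'\ge\operatorname{arsinh}(\pi/B)$ and $0<I_p'\le\frac12\log\frac{2-p}p$. The last inequality uses $\operatorname{arsinh}(cx)\le\log c+\operatorname{arsinh}x$ for $c\ge1$ and $x\ge0$.

For the upper bound, let $\kappa\to1$. We have $A_B(\kappa)\le\pi^2/(2B)$, while $L_p^*(\kappa)\to\log2+\frac12\log(1/p)$. Hence $I_p(\kappa)\to\frac12\log(1/p)$. ∎

## Appendix B: Upper bounds

### B.1 Proof of Theorem 3.1

Let $h(\psi)=\log(1+\frac qp\sin^2\psi)$ and $\lambda=2\pi/B_p$, so that $h(\psi)\le\lambda\psi$ on $[0,\pi/2]$.

**Step 1) Choose the reference point.** For $\vartheta>0$, let $\psi$ be the smallest maximizer of $h(\psi)-\lambda\psi^2/(2\vartheta)$ on $[0,\pi/2]$, and set $v(\vartheta)=\cos\psi$. We claim that for all real $\theta$,

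$$\mathbb E\big|v+S(e^{i\theta}-v)\big|^2=1+\tfrac qp|e^{i\theta}-v|^2\le\exp\Big(\frac\lambda2\Big(\vartheta+\frac{\theta^2}\vartheta\Big)\Big).\tag{6}$$

First, $\cos\theta\ge\cos\psi-\frac{\sin\psi}{2\psi}(\theta^2-\psi^2)$, with ratios at $\psi=0$ defined by continuity. Indeed, the difference is even and vanishes at $\psi$. For $\theta>0$, its derivative $\theta(\frac{\sin\psi}\psi-\frac{\sin\theta}\theta)$ has the sign of $\theta-\psi$. Therefore

$$1+\tfrac qp|e^{i\theta}-v|^2\le e^{h(\psi)}\big(1+\beta(\theta^2-\psi^2)\big),\qquad\beta:=\frac{h'(\psi)}{2\psi}.$$

Since $h'(\pi/2)=0$, the maximizer is not $\pi/2$. Optimality gives $\beta=\lambda/(2\vartheta)$ if $\psi>0$, and $\beta\le\lambda/(2\vartheta)$ if $\psi=0$. The logarithm of the right-hand side is thus at most $\lambda\psi+\frac\lambda{2\vartheta}(\theta^2-\psi^2)$. Now $\psi-\psi^2/(2\vartheta)\le\vartheta/2$ proves (6).

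**Step 2) Bound the variance at one frequency.** Use $v_j=v(\vartheta_j)$ with $\vartheta_j=\omega w_j^2/B$, and $v_j=1$ if $w_j=0$. For $\theta_j=\omega w_ja_j$, we have $\sum_j\vartheta_j\le\omega B$ and $\sum_{j:w_j\ne0}\theta_j^2/\vartheta_j\le\omega B$. By (3) and (6), the variable

$$Z_j=u_j\prod_{l\ne j}\big(v_l+S_l(u_l-v_l)\big)$$

has mean $e^{i\omega\langle w,a\rangle}$ and second moment at most $e^{\lambda B\omega}$. It is independent of $S_j$, and

$$\mathbb E(\operatorname{Im}Z_j)^2\le\Lambda(\omega)^2:=\omega^2B^2+e^{\lambda B\omega}-1.$$

**Step 3) Sample the frequency.** If $B<B_p$, then $W_0=\int_0^\infty\Lambda(\omega)/\sinh(\pi\omega)\,d\omega$ is finite. Draw $\omega$ with density $\Lambda(\omega)/(W_0\sinh\pi\omega)$ and set

$$g_j=S_ja_j\Big(-\frac12+\frac{W_0\operatorname{Im}Z_j}{\Lambda(\omega)}\Big).$$

By (2), $g$ is unbiased. Also, $\mathbb E\|g\|_2^2\le(\frac12+W_0)^2/p$. Lemma A.1 completes part 1.

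**Step 4) Treat $B>B_p$.** Restrict the frequencies to $(0,\Omega]$, where $\Omega=\log n/(\lambda B+2\pi)$. For large $n$, this gives $\Delta=O(e^{-\pi\Omega})$ and $G=O(e^{(\lambda B/2-\pi)\Omega})$. Lemma A.1 then gives the stated rate.

An estimator as in part 1 would give $\mathcal E(n,n)=O(n^{-1/2})$. Since $\alpha<1/2$ by Corollary 4.3, this contradicts Theorem 4.2(2), which is proved independently in Appendix C. ∎

### B.2 Proof of Lemma 4.1

If $\vartheta=0$, take $U=V=Y=1$. If $\vartheta\ge\pi/2$, take $U=p^{(z-t)/2}e^{i\theta}$, $V=0$ and $Y=Sp^{(1-t)/2}$. These work because $p^{-t}\le e^{\pi^2/B}\le e^{2\pi\vartheta/B}$ by Corollary 4.3. Assume from now on that $0<\vartheta<\pi/2$.

**Step 1) Choose the parameters.** For $\kappa\in(0,1)$, take $r_0,r_1$ from Lemma A.2 and set $\ell=r_1-r_0$ and $r=r_0+t\ell$. Since $\ell$ is positive and bounded, continuity gives a smallest $\kappa$ with

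$$\tan\vartheta=\sinh r_0/\cosh(t\ell).$$

**Step 2) Map discs to discs.** The Möbius map

$$\mathfrak m(\zeta)=\cosh r_0-\sinh r_0\,\frac{1-\zeta}{1+\zeta}$$

sends $\{|\zeta|\le e^{-\varrho}\}$, for $\varrho>0$, onto the disc $D_\varrho$ with center $\sinh(\varrho-r_0)/\sinh\varrho$ and radius $\sinh r_0/\sinh\varrho$. In particular, $D_{r_0}$ is the unit disc. By Step 1, for some $C_0>0$,

$$\mathfrak m(\pm ie^{-r})=\frac{\cosh(r-r_0)\pm i\sinh r_0}{\cosh r}=\frac{e^{\pm i\vartheta}}{C_0}.$$

Taking real and imaginary parts gives

$$\cos\vartheta+\sin\vartheta\sinh r=C_0\cosh r_0.\tag{7}$$

The center of $D_r$ is real and nonnegative, so $D_r$ contains the whole arc $\{e^{i\theta}/C_0:|\theta|\le\vartheta\}$. Hence $e^{i\theta}=C_0\mathfrak m(\zeta_\theta)$ with $|\zeta_\theta|\le e^{-r}$.

Let $c$ and $R$ be the center and radius of $D_{r_1}$, and put $E=1+p\sinh^2r_1=q+p\cosh^2r_1$. From $\tanh r_0=p\sinh r_1\cosh r_1/E$ we obtain

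$$c=\frac{q\cosh r_0}E,\qquad R=\frac{p\cosh r_0\cosh r_1}E,\qquad\frac{R^2}p+\frac{c^2}q=Q^2,\quad\text{where } Q:=e^{L_1(r_0)-L_p(r_1)}.$$

**Step 3) Define the family.** Set

$$U(z;\theta)=C_0Q^{t-z}\,\mathfrak m\big(\zeta_\theta e^{-(z-t)\ell}\big),\qquad V(z)=C_0Q^{t-z}\,c/q.$$

The argument of $\mathfrak m$ has modulus at most $e^{-(r_0+\ell\operatorname{Re}z)}$. Thus $U$ is bounded and holomorphic on $\mathbb T$. Property 1 holds, and $|U|\le C_0Q^t$ on $\operatorname{Re}z=0$.

Now let $\operatorname{Re}z=1$. The variable $V+S(U-V)$ equals $(U-qV)/p$ if $S=1/p$, and $V$ if $S=0$. Its modulus is at most $Y$, where $Y=C_0Q^{t-1}R/p$ in the first case and $Y=C_0Q^{t-1}c/q$ in the second. By Step 2, $\mathbb EY^2=(C_0Q^t)^2$. Since $c+R\le R/p$, we also have $S|U|\le Y/p$.

Finally, (7) and (5) give

$$\log(C_0Q^t)=\log(\cos\vartheta+\sin\vartheta\sinh r)-(1-t)L_1(r_0)-tL_p(r_1)\le\pi\vartheta/B.\qquad∎$$

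### B.3 Proof of Theorem 4.2(1)

Fix $w$, $a$ and $\omega$, and put $\Pi(z)=\prod_jU_j(z)$. The function $M^{z-t}\Pi(z)$ is bounded and holomorphic on $\mathbb T$. Its mean under harmonic measure is therefore $\Pi(t)=e^{i\omega\langle w,a\rangle}$.

Since $\sum_j\omega|w_j|\le\omega B$, the line $\operatorname{Re}z=0$ contributes at most $M^{-t}e^{\pi\omega}$ to this mean. On the other line, independence gives

$$\mathbb E\Big[S_jU_j\prod_{l\ne j}\big(V_l+S_l(U_l-V_l)\big)\Big]=\Pi(z)\qquad\text{for every }j.$$

Frequencies outside $[1/n,\log n]$ contribute at most $(B+1)/n$ to (2). The bias condition of Lemma A.1 thus holds with

$$\Delta=WM^{-t}+(B+1)/n.$$

Property 3 of Lemma 4.1 gives

$$\|g\|_\infty\le\frac1p\Big(\frac12+We^{-\pi\omega}M^{1-t}\prod_lY_l\Big),\qquad\mathbb E\prod_lY_l^2\le e^{2\pi\omega}.$$

Hence $\mathbb E\|g\|_\infty^2\le G^2$. The inequality $e^x/\sinh x\le2+1/x$ gives $W\le3\log n$. Since $M^{-2t}=M^{1-t}/\sqrt n=n^{-\alpha}$, Lemma A.1 proves the claim. ∎

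## Appendix C: Lower bounds

Fix $b\in(0,B)$. For $\sigma\in\{\pm1\}^m$, let $\bar\sigma$ be the mean of its coordinates and $F(\sigma)=\phi'(b\bar\sigma)$. Let $T$ be the channel that erases each coordinate independently with probability $q$. For a complex measure $\nu$ on the cube, define

$$\chi(\nu)^2=\min_\rho\sum_o\frac{|T\nu(o)|^2}{T\rho(o)},$$

where $\rho$ ranges over probability measures on the cube, $o$ ranges over channel outputs, and $0/0=0$. The functional $\chi^2$ is convex, because $(x,y)\mapsto|x|^2/y$ is jointly convex.

### C.1 From signed measures to learning problems

The following is an Assouad-type reduction.

**Lemma C.1.** There is $c=c(b,B)>0$ with the following property in both geometries. Let $\nu$ be real, with total mass zero and $\|\nu\|_1\le1$. Let $0<\Delta\le|\nu(F)|$ and $d\ge m+\Delta^{-2}$.

1. If $n\chi(\nu)^2\Delta^2\le\mu/8$, then $\mathcal E(n,d)\ge c\Delta^2$.
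2. If $\nu$ annihilates every function of $K$ coordinates, then $\mathcal E_K(n,d)\ge c\Delta^2$ for all $n$.

*Proof.* **Step 1) Construct the distributions.** Multiply $\nu$ by a scalar of modulus at most one so that $\nu(F)=\Delta$. Let $\rho$ attain $\chi(\nu)$. Let $\rho_1$ be the average of $\rho$, $|\nu|/\|\nu\|_1$ and their reflections under $\sigma\mapsto-\sigma$. Then

$$\rho_0(\sigma)=\frac{2\rho_1(\sigma)}{1+e^{-b\bar\sigma}}$$

is a probability measure with $\rho_0\ge\frac14e^{-b}\max\{\rho,|\nu|\}$. Since $\phi'(s)/(1+e^{-s})$ is even, $\mathbb E_{\rho_0}[F(\sigma)\sigma]=0$.

Set $\eta=\min\{e^{-b}/8,B-b\}$ and $\delta=\eta\Delta$, so that $\eta|\nu|\le\rho_0/2$. Note that $\Delta\le1$. Let $N$ be the largest power of two not exceeding $\Delta^{-2}$, and let $H$ be an $N\times N$ Hadamard matrix with rows $H_j$.

For $\zeta\in\{\pm1\}^N$, generate an example as follows. Draw $J\in\{1,\dots,N\}$ and $\xi\in\{\pm1\}$ uniformly and independently. Draw $\sigma\sim\rho_0+\eta\xi\zeta_J\nu$, and output $y=1$ and $a=(\sigma,\xi H_J)$, padded with zeros. Denote the risk by $f_\zeta$. Call the law with $\nu$ replaced by zero the base law.

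**Step 2) Compare the risks.** Consider the box geometry, and let $w^0=(\frac bm\mathbf 1,0)$. For $w=(w',w'')\in\mathcal W$, put $\beta=Hw''$. Step 1 gives

$$\langle\nabla f_\zeta(w^0),w-w^0\rangle=\frac\delta N\sum_j\zeta_j\beta_j.$$

The law of $a$ dominates half the base law, under which $\xi$ is independent of $(\sigma,J)$. Hence $\mathbb E\langle w-w^0,a\rangle^2\ge\|\beta\|_2^2/(2N)$, and

$$f_\zeta(w)-f_\zeta(w^0)\ge\frac1N\sum_j\Big(\delta\zeta_j\beta_j+\frac\mu4\beta_j^2\Big).\tag{8}$$

The comparator $w^\zeta=(\frac bm\mathbf 1,-\delta H^{-1}\zeta)$ is feasible. Indeed, its second block has $\ell_2$-norm $\delta$, and so has $\ell_1$-norm at most $\delta\sqrt N\le B-b$. Since $\phi''\le1/4$,

$$f_\zeta(w^\zeta)-f_\zeta(w^0)\le-\tfrac78\delta^2.\tag{9}$$

For the Euclidean geometry, multiply the two feature blocks by $\sqrt{b/(Bm)}$ and $\sqrt{(B-b)/(BN)}$, and rescale the weights inversely. Then $\|a\|_2=1$ and $\|w^\zeta\|_2\le B$. Inequality (8) used feasibility only through $|\langle w,a\rangle|\le B$, so it remains valid.

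**Step 3) Bound the information.** Draw $\zeta$ uniformly, and let $O$ contain the learner's observations and random seed. Write $\mathrm{MI}$ for mutual information. Conditioning (8) on $O$ and minimizing over each $\beta_j$ gives

$$\mathbb E\big[f_\zeta(\hat w)-f_\zeta(w^0)\big]\ge-\frac{\delta^2}{\mu N}\sum_j\mathbb E\big[\mathbb E[\zeta_j\mid O]^2\big]\ge-\frac{2\delta^2}{\mu N}\,\mathrm{MI}(\zeta;O).$$

The last step uses Pinsker's inequality and the independence of the $\zeta_j$.

In part 1, reveal $J$ and $\xi$ to the learner. The $\chi^2$-divergence of one observation from the base law is at most $4e^b\eta^2\chi(\nu)^2\le\chi(\nu)^2$. This also bounds the Kullback–Leibler divergence, so $\mathrm{MI}(\zeta;O)\le n\chi(\nu)^2\le\mu N/4$.

In part 2, each possible sequence of answers about an example specifies at most $K$ coordinates. Its probability does not depend on $\zeta$, so $\mathrm{MI}(\zeta;O)=0$.

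In both cases the expectation above is at least $-\delta^2/2$. Together with (9), this proves the lemma with $c=3\eta^2/8$. ∎

### C.2 The extremal measures

**Lemma C.2.** Fix $\kappa\in(0,1)$. As $m\to\infty$ through even integers, there are integers $k_m=(\kappa+o(1))m$ and real measures $\nu$ on $\{\pm1\}^m$ such that $\nu$ annihilates every function of fewer than $k_m$ coordinates and

$$\|\nu\|_1\le1,\qquad\chi(\nu)\le e^{-mI_p(\kappa)+o(m)},\qquad|\nu(F)|\ge e^{-mA_b(\kappa)-o(m)}.$$

*Proof.* **Step 1) Expand a coin with complex bias.** For $\tau=r+i\varphi$ with $r\ge0$, let $\beta_\tau(\pm1)=(1\pm\cosh\tau)/2$. This measure has total mass $1$, and $\|\beta_\tau\|_1=\cosh r$. Choosing $\rho=(|\beta_\tau|/\cosh r)^{\otimes m}$ shows that

$$\chi(\beta_\tau^{\otimes m})^2\le(q+p\cosh^2r)^m=e^{2mL_p(r)}.$$

Write $\beta_\tau^{\otimes m}=\sum_{|k|\le m}e^{k\tau}\nu_k$. The coefficients are real measures with $\nu_{-k}=\nu_k$. The integral of a function of $j$ coordinates against $\beta_\tau^{\otimes m}$ has degree at most $j$ in $\cosh\tau$. Hence $\nu_k$ annihilates that function when $k>j$.

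For any $r$, the measure $\nu_k$ is the average of $e^{-k\tau}\beta_\tau^{\otimes m}$ over $\varphi\in[0,2\pi]$. By convexity,

$$\|\nu_k\|_1\le e^{mL_1(r)-kr},\qquad\chi(\nu_k)\le e^{mL_p(r)-kr}\qquad(r\ge0).\tag{10}$$

Let $\Psi(\tau)=\beta_\tau^{\otimes m}(F+\frac12)=\sum_kc_ke^{k\tau}$, so that $c_k=\nu_k(F)$ for $k\ne0$. With $\theta=\omega b/m$, identity (2) gives

$$\Psi(\tau)=\int_0^\infty\frac{X_+^m-X_-^m}{2i\sinh\pi\omega}\,d\omega,\qquad X_\pm=\cos\theta\pm i\sin\theta\cosh\tau.$$

**Step 2) Bound $\Psi$ from above.** Direct expansion gives

$$|X_\pm|^2=\cosh^2r-(\cos\theta\sinh r\pm\sin\theta\sin\varphi)^2.$$

For $0\le\theta\le\arctan\sinh r$, it follows that $|X_\pm|\le\cos\theta+\sin\theta\sinh r$. At the right endpoint this bound equals $\cosh r$, which bounds $|X_\pm|$ everywhere. Thus $|X_\pm|e^{-\pi\theta/b}\le e^{\Phi_b(r)}$ for all $\theta\ge0$.

Fix $r$. For $\omega\le1$ we have $X_\pm=1+O(\omega/m)$, so the integrand is $O(1)$. For $\omega>1$ its modulus is at most $3e^{(m-1)\Phi_b(r)}\cosh r\,e^{-\pi\omega/m}$. Since $\Phi_b\ge0$, we get $\sup_\varphi|\Psi(r+i\varphi)|=O(m)\,e^{m\Phi_b(r)}$. Consequently, uniformly in $k$,

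$$|c_k|\le e^{m\Phi_b(r)-kr+o(m)}.\tag{11}$$

**Step 3) Bound $\Psi$ from below.** Fix $r>0$, and put

$$D(\theta)=(\cos\theta+\sin\theta\sinh r)^m-(\cos\theta-\sin\theta\sinh r)^m,\qquad\Gamma(\theta)=\frac1{\sinh(\pi m\theta/b)}.$$

For even $m$, the function $D$ is $\pi$-periodic, nonnegative on $[0,\pi/2]$, and satisfies $D(\pi-\theta)=-D(\theta)$. Since $\Gamma$ decreases, every period makes a nonnegative contribution to $\int D\Gamma$. Therefore

$$|\Psi(r+i\pi/2)|=\frac m{2b}\int_0^\infty D\Gamma\,d\theta\ge\frac m{2b}\int_0^{\pi/2}D(\theta)\big(\Gamma(\theta)-\Gamma(\pi-\theta)\big)\,d\theta.$$

Uniformly on compact subsets of $(0,\pi/2)$, the last integrand equals $(2+o(1))(\cos\theta+\sin\theta\sinh r)^me^{-\pi m\theta/b}$. Hence $|\Psi(r+i\pi/2)|\ge e^{m\Phi_b(r)-o(m)}$.

**Step 4) Select a coefficient.** Take $r_0,r_1,r_2$ from Lemma A.2, with $b$ in place of $B$. The sum $\Psi$ has $2m+1$ terms and $c_{-k}=c_k$. By Step 3, some $k_m\in[0,m]$ therefore satisfies

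$$|c_{k_m}|\ge e^{m\Phi_b(r_2)-k_mr_2-o(m)}.$$

Comparing with (11) gives, for every fixed $r$,

$$\frac{k_m}m(r-r_2)\le\Phi_b(r)-\Phi_b(r_2)+o(1).$$

Taking $r$ close to $r_2$ on either side shows that $k_m/m\to\Phi_b'(r_2)=\kappa$.

Set $\nu=e^{k_mr_0-mL_1(r_0)}\nu_{k_m}$. The three bounds follow from (10) at $r_0$ and at $r_1$, the lower bound on $|c_{k_m}|$, and the conjugate identities of Lemma A.2. ∎

### C.3 Proof of Theorem 4.2(2)

Suppose that $t<1$. Fix $\kappa$ and $b$, write $A=A_b(\kappa)$ and $I=I_p(\kappa)$, and let $0<\varepsilon'<I$. Let $m$ be the smallest even integer with $ne^{-2m(A+I)}\le\mu/8$. Take $\nu$ from Lemma C.2 and $\Delta=e^{-m(A+\varepsilon')}$.

For large $n$, we have $\Delta\le|\nu(F)|$ and $\chi(\nu)\le e^{-m(I-\varepsilon')}$. Thus $n\chi(\nu)^2\Delta^2\le\mu/8$. Moreover, $\Delta^2=\Theta(n^{-(A+\varepsilon')/(A+I)})$, so $m+\Delta^{-2}\le n\le d$. Lemma C.1 gives

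$$\mathcal E(n,d)=\Omega\big(n^{-(A+\varepsilon')/(A+I)}\big).$$

Choose $\kappa$ nearly optimal in (4), then $b$ close to $B$, and then $\varepsilon'$ small. The exponent can be made smaller than $\alpha+\varepsilon$.

If $t=1$, take $m=1$ and $\nu(\pm1)=\pm\frac12(\mu/(8n))^{1/4}$. Then $\chi(\nu)^2\le\sqrt{\mu/(8n)}$ and $\Delta:=\nu(F)=\frac12(\mu/(8n))^{1/4}\tanh(b/2)$. Lemma C.1 gives $\mathcal E(n,d)=\Omega(n^{-1/2})$. ∎

### C.4 Proof of Theorem 5.1

**Lower bound.** Fix $\kappa$ and $b$. For large $K$, Lemma C.2 provides an even $m=(1+o(1))K/\kappa$ with $k_m>K$. Lemma C.1(2) then gives

$$\liminf_{K\to\infty}\frac1K\log\varepsilon_K\ge-\frac{2A_b(\kappa)}\kappa.$$

As $\kappa\to0$ and $b\to B$, the right-hand side tends to $-2\operatorname{arsinh}(\pi/B)$.

**Upper bound.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If a function is bounded and holomorphic inside the ellipse with foci $\pm B$ and semi-minor axis $B\sinh r$, then polynomials of degree less than $K$ approximate it on $[-B,B]$ with error $O(e^{-rK})$.

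The poles of $\phi'$ are the odd multiples of $i\pi$, so the theorem applies for every $r<\operatorname{arsinh}(\pi/B)$. Let $P$ be the resulting polynomial. Each monomial of $a_jP(\langle w,a\rangle)$ involves at most $K$ features. Observe a uniformly random set of $\min\{K,d\}$ features, and divide each fully observed monomial by its probability of being observed. For fixed $d$, this is a bounded, unbiased estimator of $P(\langle w,a\rangle)\,a$.

Letting $n\to\infty$ in Lemma A.1 gives $\varepsilon_K=O(e^{-2rK})$, with a constant independent of $d$. Finally, let $r$ increase to $\operatorname{arsinh}(\pi/B)$. ∎
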